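\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\VS}{V_{\mathcal{S}}}

\title{Corrected $\ell_2$ Certificates for Uniformly Smoothed Attributions\\
via Elementary Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging an attribution over a Euclidean ball is a natural way to protect it from small perturbations. The main theorem of Wang and Kong (arXiv:2405.06361) gives a positive lower bound $T$ on the cosine similarity between the clean and perturbed averages. That theorem is false as stated, so no proof of it at full strength exists: the cosine can equal $-1$, even for saliency maps and integrated gradients of smooth classifiers. We prove the corrected bound $\sqrt{2-T^{-2}}$, valid when $T>1/\sqrt2$, in a few lines from the triangle inequality and the AM--GM inequality. We then compute the best possible certificate that uses the same data, which shows exactly when the original inequality holds. For nonnegative attributions in dimension at least two, it is a valid guarantee precisely when $T\ge1/\sqrt2$.
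\end{abstract}

\section{Introduction}

Attributions tell the user of a model which input features drove a prediction. An attacker can change them substantially with a small perturbation that leaves the predicted label intact \cite{ghorbani,dombrowski}. This motivates certificates, which limit the change under every perturbation within a given budget.

Wang and Kong \cite{wk24} consider an attribution $g$ with $\|g\|_2\le M$ and its average $h(x)$ over the ball of radius $r$ around $x$. Their Theorem~1 asserts that, whenever $\|\tilde x-x\|_2\le\epsilon$,
\begin{equation}\label{eq:claim}
 \cos(h(x),h(\tilde x))\ \ge\ T:=
 \frac{\|h(x)\|_2}{\sqrt{\|h(x)\|_2^2+M^2V_U^2/\VS^2}} .
\end{equation}
Here $\VS$ is the volume of one smoothing ball and $V_U$ is the volume of the symmetric difference of the two balls. Their argument parametrizes $h(\tilde x)-h(x)$ by a length and an angle and examines the stationary points of a Lagrangian.

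Our aim was a simpler proof of \eqref{eq:claim}. \textbf{This aim cannot be met at full strength, because \eqref{eq:claim} is false.} We prove the following instead.
\begin{itemize}
\item Inequality \eqref{eq:claim} has counterexamples for every dimension, radius and budget (Proposition~\ref{prop:counter}).
\item A corrected bound has a short proof with no angular parametrization, multipliers or derivatives (Theorem~\ref{thm:main}).
\item The optimal bound in terms of $\|h(x)\|_2$, $M$ and $V_U/\VS$ has a closed form (Theorem~\ref{thm:exact}). It establishes \eqref{eq:claim} for all parameter values at which \eqref{eq:claim} is true, and refutes it for all others (Corollary~\ref{cor:valid}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:smooth} fixes the notation. Section~\ref{sec:cert} states the certificates, Section~\ref{sec:examples} tests \eqref{eq:claim} against them, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{apx:proofs}.

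\section{Related works}\label{sec:related}

\subsection{Attribution methods}
For a class score $F$, the saliency map \cite{simonyan} is $\nabla F(y)$. Integrated gradients \cite{sundararajan} with zero baseline have coordinates $y_i\int_0^1\partial_iF(sy)\,ds$. Smilkov et al.\ \cite{smilkov} average gradients under Gaussian noise, and Z.~Wang et al.\ \cite{zwang} study uniform noise as a defense.

\subsection{Attribution attacks and defenses}
Ghorbani et al.\ \cite{ghorbani} and Dombrowski et al.\ \cite{dombrowski} construct attacks on attributions. The works closest to ours are two papers of Wang and Kong. The estimate $\|h(\tilde x)-h(x)\|_2\le MV_U/\VS$, a standard total variation bound, is proved correctly in \cite{wk24} by separating the overlap of the two balls from the rest. We use the same splitting. The correct passage from a distance bound to a cosine bound is the classical tangent cone to a ball, and it appears for attributions in \cite[Corollary~2]{wk23}. Theorem~\ref{thm:main} combines these two facts. We reprove both and claim neither as new. We know of no earlier refutation of \eqref{eq:claim}, and no earlier statement of Theorem~\ref{thm:exact} or Corollary~\ref{cor:valid}.

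\subsection{Randomized smoothing}
Cohen et al.\ \cite{cohen} and Lee et al.\ \cite{lee} show that smoothing certificates for classifiers are tight, using worst-case functions defined through the likelihood ratio. Our piecewise constant examples borrow this idea. For attributions, Levine et al.\ \cite{levine} certify top-$k$ overlap and Anani et al.\ \cite{anani} certify individual pixels. Xia et al.\ \cite{xia} bound the cosine between a Gaussian-smoothed feature at the perturbed input and the unsmoothed feature at the clean input, which is a different quantity from the one in \eqref{eq:claim}.

\section{Uniformly smoothed attribution}\label{sec:smooth}

All norms are Euclidean, $\B(x;r)$ is the closed ball, and $r,\epsilon>0$. Let $g:\R^d\to\R^d$ be measurable with $\|g(y)\|\le M$ for all $y$. Its smoothed version is
\[
 h(x)=\frac1{\VS}\int_{\B(x;r)}g(y)\,dy .
\]
We call $g$ \emph{nonnegative} if all its coordinates are nonnegative, as happens when absolute values are taken before smoothing. Cosines are taken only between nonzero vectors, and we assume $h(x)\ne0$.

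Let $V_U$ be the volume of the symmetric difference of two balls of radius $r$ with centers at distance $\epsilon$. Put
\begin{equation}\label{eq:notation}
 c=\|h(x)\|,\qquad \rho=\frac{MV_U}{2\VS},\qquad b=M-\rho .
\end{equation}
Then $c,\rho\in(0,M]$ and $T=c/\sqrt{c^2+4\rho^2}$. In particular, $c\ge2\rho$ is equivalent to $T\ge1/\sqrt2$.

One may instead read $V_U$ in \eqref{eq:claim} as measured at the actual distance $\|\tilde x-x\|$. Our results cover this reading too. All our counterexamples have $\|\tilde x-x\|=\epsilon$, and all our lower bounds can be applied with $\epsilon$ equal to the actual distance.

\section{Certifying the cosine similarity}\label{sec:cert}

\subsection{Three-vector reformulation}
The two averages share the contribution of a common region, and each has one further contribution of its own. The sizes of these three vectors are the only constraints in the problem.

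\begin{lemma}\label{lem:three}
If $\|\tilde x-x\|\le\epsilon$, there are $z,p,q\in\R^d$ such that
\begin{equation}\label{eq:three}
 h(x)=z+p,\qquad h(\tilde x)=z+q,\qquad
 \|z\|\le b,\qquad \|p\|,\|q\|\le\rho .
\end{equation}
Conversely, if $\|\tilde x-x\|=\epsilon$, every triple with these norm bounds arises from some measurable $g$ with $\sup\|g\|=M$. Both statements remain true when $g,z,p,q$ are required to be nonnegative.
\end{lemma}

\subsection{Lower bounds for bounded attributions}
By \eqref{eq:three}, $h(\tilde x)$ lies in a ball around $h(x)$. This restricts its direction as soon as that ball misses the origin.

\begin{theorem}\label{thm:main}
Let $a=2\rho=MV_U/\VS$. If $g$ is nonnegative, one may take $a=\sqrt2\rho$ instead. If $\|h(x)\|>a$, then every $\tilde x$ with $\|\tilde x-x\|\le\epsilon$ satisfies $h(\tilde x)\ne0$ and
\[
 \cos(h(x),h(\tilde x))\ \ge\ \sqrt{1-\frac{a^2}{\|h(x)\|^2}} .
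\]
\end{theorem}

Theorem~\ref{thm:main} does not use the constraint $\|z\|\le b$. Taking it into account gives the exact worst case.

\begin{theorem}\label{thm:exact}
Fix $d\ge2$, $r$, $\epsilon$, $M$ and $c\in(0,M]$. Let $T^*$ be the infimum of $\cos(h(x),h(\tilde x))$ over all $g$ bounded by $M$ with $\|h(x)\|=c$, and all $\tilde x$ with $\|\tilde x-x\|\le\epsilon$ and $h(\tilde x)\neq0$. Then
\[
 T^*=\begin{cases}
 -1, & c<2\rho,\\[2pt]
 \sqrt{1-4\rho^2/c^2}, & 4\rho^2\le c^2\le b^2+3\rho^2,\\[2pt]
 \cos(\alpha+\beta), & c^2>b^2+3\rho^2,
 \end{cases}
\]
where
\[
 \alpha=\arccos\frac{c^2+b^2-\rho^2}{2bc},\qquad
 \beta=\arcsin\frac{\rho}{b}.
\]
\end{theorem}

Three consequences are worth recording.
\begin{enumerate}
\item For $a=2\rho$, the bound in Theorem~\ref{thm:main} equals $\sqrt{2-T^{-2}}$. A value of $T$ already computed for an input can therefore be corrected directly. For example, $0.9$ becomes about $0.875$ and $0.8$ becomes about $0.661$.
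\item If $T<1/\sqrt2$, the data entering \eqref{eq:claim} give no guarantee beyond $\cos\ge-1$.
\item We have $b^2+3\rho^2=\frac34M^2+(\frac12M-2\rho)^2$. For general bounded $g$ and $d\ge2$, Theorem~\ref{thm:main} is therefore optimal whenever $2\rho<c\le\frac{\sqrt3}{2}M$.
\end{enumerate}

\subsection{Alternative formulation of the certificate}
One can also prescribe the similarity and ask for an admissible budget. Write $I(u)=I_u(\frac{d+1}2,\frac12)$ for the regularized incomplete beta function, an increasing bijection of $[0,1]$.

\begin{corollary}\label{cor:budget}
Let $t\in(0,1)$ and $Z=1-\frac{c}{2M}\sqrt{1-t^2}$. If
\[
 \epsilon\le2r\sqrt{1-I^{-1}(Z)},
\]
then $\cos(h(x),h(\tilde x))\ge t$ whenever $\|\tilde x-x\|\le\epsilon$.
\end{corollary}

Since $c$ depends on $r$, this condition is explicit in $\epsilon$ but only implicit in $r$. In place of $\sqrt{1-t^2}$, Corollary~1 of \cite{wk24} has $t^{-2}-1$ in its statement and $\sqrt{t^{-2}-1}$ in its proof. When $t^4+t^2\ge1$ we have $t^{-2}-1\le\sqrt{1-t^2}$, so part~(i) of that corollary, as printed, follows from Corollary~\ref{cor:budget}. This range includes $t=0.8$ and $t=0.9$.

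\section{Counterexamples and results}\label{sec:examples}

\subsection{Failure of the original bound}
The number $T$ is positive for every finite $M$, but standard attributions can reverse direction.

\begin{proposition}\label{prop:counter}
Let $d\ge1$, $r,\epsilon>0$, $x=\frac\epsilon2e_1$ and $\tilde x=-x$. There is a smooth two-class softmax classifier with constant predicted label whose saliency map is bounded and satisfies $h(\tilde x)=-h(x)\ne0$. Hence $\cos(h(x),h(\tilde x))=-1<T$. The same statement holds for integrated gradients with zero baseline.
\end{proposition}

The error in \cite{wk24} is in the final minimization, which places the minimum at $\cos\theta=0$, where $\theta$ is the angle between the displacement and $h(x)$. For a displacement of length $a\in(0,c)$, the derivative of the objective is
\[
 \frac{\partial}{\partial\theta}\,
 \frac{c+a\cos\theta}{\sqrt{c^2+2ac\cos\theta+a^2}}
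 =-\frac{a^2\sin\theta\,(a+c\cos\theta)}{(c^2+2ac\cos\theta+a^2)^{3/2}},
\]
so the minimum is at $\cos\theta=-a/c$. The worst displacement is perpendicular to $h(\tilde x)$, whereas \eqref{eq:claim} takes it perpendicular to $h(x)$.

\subsection{Range of validity of the original bound}

\begin{corollary}\label{cor:valid}
Fix $d\ge2$, $r$, $\epsilon$, $M$ and $c\in(0,M]$, and consider attributions $g$ bounded by $M$ with $\|h(x)\|=c$.
\begin{enumerate}[(i)]
\item Inequality \eqref{eq:claim} holds for all such $g$ if and only if
\[
 c^2>b^2+3\rho^2\quad\text{and}\quad\alpha+\beta\le\arctan(2\rho/c).
\]
In particular, it has a counterexample whenever $c\le\frac{\sqrt3}2M$. For $c=M$, it holds exactly when $\rho\le\frac38M$.
\item Inequality \eqref{eq:claim} holds for all such nonnegative $g$ if and only if $T\ge1/\sqrt2$.
\end{enumerate}
\end{corollary}

The values of $T$ in Tables~2 and~3 of \cite{wk24} are at most $0.6392$, which is below $1/\sqrt2$. For an input with such a value, boundedness does not imply \eqref{eq:claim}, even together with nonnegativity. This does not contradict the attack experiments reported there, since trained networks need not realize the worst case.

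\section{Conclusion and limitations}\label{sec:conclusion}
The certificate \eqref{eq:claim} is false in general. Theorem~\ref{thm:main} replaces it by a bound with a short proof, and Theorem~\ref{thm:exact} gives the strongest statement available from the same data. This optimality is over all bounded measurable attributions, the class in which \eqref{eq:claim} was asserted. A particular attribution method or network may admit a better bound. Our statements concern the exact average $h$, so a Monte Carlo implementation must also account for sampling error. We have run no experiments.

\appendix
\section{Proofs}\label{apx:proofs}
We abbreviate $B=\B(x;r)$, $\tilde B=\B(\tilde x;r)$, $u=h(x)$, $v=h(\tilde x)$ and $s_+=\max(s,0)$.

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Choose $x'$ at distance $\epsilon$ from $x$ such that $\tilde x$ lies on the segment $[x,x']$. By convexity of the norm, $C=B\cap\B(x';r)$ is contained in $\tilde B$. The sets $C$, $B\setminus C$ and $\tilde B\setminus C$ have volumes $\VS-V_U/2$, $V_U/2$ and $V_U/2$. Let $z$, $p$ and $q$ be the integrals of $g/\VS$ over these sets. Then \eqref{eq:three} follows from $\|g\|\le M$.

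For the converse, define $g$ to be $Mp/\rho$ on $B\setminus\tilde B$, $Mq/\rho$ on $\tilde B\setminus B$, $Mz/b$ on $B\cap\tilde B$, and $Me_1$ elsewhere. If $b=0$, then $z=0$ and we put $g=0$ on $B\cap\tilde B$. Both constructions preserve nonnegativity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:three}, $\|u-v\|=\|p-q\|\le2\rho$. If $g$ is nonnegative, then $\langle p,q\rangle\ge0$ and so $\|p-q\|^2\le2\rho^2$. In either case $\|u-v\|\le a<c$, which gives $v\ne0$. By the AM--GM inequality,
\begin{equation}\label{eq:amgm}
 2\langle u,v\rangle=c^2+\|v\|^2-\|u-v\|^2
 \ \ge\ (c^2-a^2)+\|v\|^2
 \ \ge\ 2\sqrt{c^2-a^2}\,\|v\| .
\end{equation}
Divide by $2c\|v\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:three}, it suffices to work with triples satisfying \eqref{eq:three} and $\|z+p\|=c$. The three cases are disjoint, because
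\begin{equation}\label{eq:disjoint}
 b^2+3\rho^2=2M\rho+(M-2\rho)^2\ge2c\rho
\end{equation}
shows that the third case forces $c>2\rho$.

\medskip\noindent\emph{Case 1: $c<2\rho$.}
Take $z=(c-\rho)_+e_1$, $p=\min(c,\rho)e_1$ and $q=-\rho e_1$. Then $\|z\|\le b$ because $c\le M$. Moreover $u=ce_1$, and $v$ is a negative multiple of $e_1$.

\medskip\noindent\emph{Case 2: $4\rho^2\le c^2\le b^2+3\rho^2$.}
If $c>2\rho$, the lower bound is Theorem~\ref{thm:main}. It is attained in a coordinate plane by
\[
 z=\bigl(\sqrt{c^2-4\rho^2},\,\rho\bigr),\qquad p=(0,\rho),\qquad q=(0,-\rho),
\]
which is admissible since $\|z\|^2=c^2-3\rho^2\le b^2$.

If $c=2\rho$, then \eqref{eq:amgm} with $a=c$ gives $T^*\ge0$. Here $\rho\le b$, so we may take $z=p=(\rho,0)$ and $q=\rho(\cos s,\sin s)$ with $0<s<\pi$. The cosine is $\cos(s/2)$, which tends to $0$ as $s\to\pi$.

\medskip\noindent\emph{Case 3: $c^2>b^2+3\rho^2$.}
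By \eqref{eq:disjoint}, $M\ge c>2\rho$. Thus $b>\rho$ and $0<c-b\le\rho$, so $\alpha\in[0,\pi/2)$ and $\beta\in(0,\pi/2)$ are well defined. Put $\varphi=\alpha+\beta$, $\ell=\sqrt{b^2-\rho^2}>0$, and
\[
 u^*=c(\cos\varphi,\sin\varphi),\qquad
 z^*=b(\cos\beta,\sin\beta)=(\ell,\rho),\qquad
 p^*=u^*-z^* .
\]
The law of cosines gives $\|p^*\|=\rho$. The triple $(z^*,p^*,(0,-\rho))$ has $v=(\ell,0)$, so it attains the angle $\varphi$.

Now take any admissible triple. By Theorem~\ref{thm:main}, the angle $\gamma$ between $u$ and $v$ lies in $[0,\pi/2)$. Project $z,p,q$ orthogonally onto a two-dimensional subspace containing $u$ and $v$, which preserves \eqref{eq:three}. Choose orthonormal coordinates there such that
\[
 u=u^*,\qquad v=\|v\|\bigl(\cos(\varphi-\gamma),\sin(\varphi-\gamma)\bigr).
\]
It suffices to show $z_2\ge\rho$. Indeed, this gives $v_2=z_2+q_2\ge0$, and hence $\gamma\le\varphi$ because $\varphi-\gamma>-\pi/2$.

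Let $w=z-z^*=p^*-p$. The Cauchy--Schwarz inequality gives
\[
 \langle w,p^*\rangle=\rho^2-\langle p,p^*\rangle\ge0,\qquad
 -\langle w,z^*\rangle=b^2-\langle z,z^*\rangle\ge0 .
\]
Also $p_1^*>0$, because
\[
 \ell p_1^*+\rho^2\ge\langle z^*,p^*\rangle=\tfrac12(c^2-b^2-\rho^2)>\rho^2 .
\]
The vector $\ell p^*-p_1^*z^*$ has first coordinate $0$ and second coordinate $\det(z^*,p^*)=\det(z^*,u^*)=bc\sin\alpha$. Its inner product with $w$ is therefore
\[
 bc\sin\alpha\,(z_2-\rho)=\ell\langle w,p^*\rangle+p_1^*\bigl(-\langle w,z^*\rangle\bigr),
\]
a sum of two nonnegative terms. If $\alpha>0$, we obtain $z_2\ge\rho$. If $\alpha=0$, both terms vanish. Then $\langle z,z^*\rangle=b^2$, which forces $z=z^*$ and $z_2=\rho$.
\end{proof}

In dimension $d=1$, Case~1 is unchanged, and for $c\ge2\rho$ inequality \eqref{eq:amgm} shows that the cosine is $1$ whenever it is defined. So in that dimension \eqref{eq:claim} is valid exactly when $c\ge2\rho$.

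\begin{proof}[Proof of Corollary~\ref{cor:budget}]
A cap of height $k\in[0,r]$ in a $d$-dimensional ball of radius $r$ has volume $\frac12\VS\,I\bigl((2rk-k^2)/r^2\bigr)$ \cite{li}. Two such balls with centers at distance $\epsilon\le2r$ intersect in two caps of height $r-\epsilon/2$. Hence
\[
 \rho=M\Bigl(1-I\bigl(1-\tfrac{\epsilon^2}{4r^2}\bigr)\Bigr)
 \le M(1-Z)=\tfrac c2\sqrt{1-t^2}<\tfrac c2 .
\]
Apply Theorem~\ref{thm:main} with $a=2\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Use the class probabilities $(F,1-F)$, which are the softmax of $(\log F,\log(1-F))$, with
\begin{align*}
 F(y)&=1-\tfrac14e^{-y_1^2}, & g(y)&=\tfrac12y_1e^{-y_1^2}\,e_1
   &&\text{(saliency map)},\\
 F(y)&=\tfrac14(3+\tanh y_1), & g(y)&=\tfrac14\tanh(y_1)\,e_1
   &&\text{(integrated gradients)}.
\end{align*}
In both cases $\frac12<F<1$, so the predicted label is constant. Also $g(y)=\psi(y_1)e_1$, where $\psi$ is bounded, odd and positive on $(0,\infty)$. Since $g$ is odd, so is $h$, and $h(\tilde x)=-h(x)$.

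It remains to show $h(x)\ne0$. The reflection $y_1\mapsto-y_1$ moves points with $y_1<0$ closer to $x$, so it maps $B\cap\{y_1<0\}$ into $B\cap\{y_1>0\}$. The integrals of $g$ over the former set and over its image cancel. The rest of $B$ lies in $\{y_1\ge0\}$ and contains $B\cap\{y_1>r\}$, which has positive volume. Thus the first coordinate of $h(x)$ is positive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:valid}]
Put $s=4\rho^2/c^2>0$, so that $T=(1+s)^{-1/2}=\cos(\arctan(2\rho/c))$.

(i) We must decide when $T^*\ge T$. This fails in the first case of Theorem~\ref{thm:exact} because $T>0$, and in the second because $1-s<1/(1+s)$. In the third case it is equivalent to $\alpha+\beta\le\arctan(2\rho/c)$. That case requires $c^2>b^2+3\rho^2\ge\frac34M^2$. For $c=M$, it occurs exactly when $\rho<M/2$, and then $\alpha=0$ and $\tan\beta=\rho/\sqrt{M^2-2M\rho}$. This is at most $2\rho/M$ exactly when $\rho\le\frac38M$.

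(ii) If $T\ge1/\sqrt2$, then $s\le1$, so $(1-s/2)(1+s)=1+s(1-s)/2\ge1$. Theorem~\ref{thm:main} with $a=\sqrt2\rho$ gives $\cos(u,v)\ge\sqrt{1-s/2}\ge T$.

If $T<1/\sqrt2$, then $c<2\rho$. Apply Lemma~\ref{lem:three} to the nonnegative triple $z=(c-\rho)_+e_1$, $p=\min(c,\rho)e_1$, $q=\rho e_2$. The angle between $u$ and $v$ has cotangent $(c-\rho)_+/\rho<c/(2\rho)$, so its cosine is less than $T$.
\end{proof}

\end{document}
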